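# A SHORT CONSISTENCY PROOF FOR WAVELET NEURAL NETWORKS UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of weak and strong consistency for the wavelet neural network estimator that Douas and Kharfouchi introduced for twice-censored data. Their theorem is false as printed, and we prove it under conditions that their argument uses but does not list. One tail bound gives the announced rate both in expectation and almost surely, without their additional growth condition for strong consistency. The proof needs no covering numbers, no universal approximation theorem, and no limit theorem for product-limit estimators.

**Keywords.** Wavelet neural networks, nonparametric regression, twice-censored data, inverse probability weighting, consistency

**2020 Mathematics Subject Classification.** Primary 62G08; Secondary 62N02, 62G20

## 1. Introduction

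In nonparametric regression one recovers $q(x)=\mathbb E[Y\mid X=x]$ from a sample. When the response can be censored on either side, a common remedy is to fit the uncensored responses by least squares, weighting each by the inverse of its estimated probability of being observed.

Kohler, Máthé, and Pintér [10] treated regression under right censoring. Kebabi, Laroussi, and Messaci [9] treated twice-censored data, with weights built from the estimators of Patilea and Rolin [12], and Idiou, Bourezaz, and Laroussi [8] considered neural networks. For right censoring, Goldberg [6] and Ausset, Clémençon, and Portier [2] obtained finite-sample risk bounds with estimated weights. Douas and Kharfouchi [4] proposed the wavelet neural network (WNN) estimator. Their Theorem 4.1 states a rate in expectation and almost sure consistency. Their argument, the only one we know of, follows the covering-number method of Györfi et al. [7].

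That theorem needs a correction, since its listed assumptions do not identify $q$ (Section 5). We therefore make explicit the conditions on which the argument in [4] relies (Remark 3.1). Under them we prove both conclusions, for the same network class and with the same rate. Three simplifications are involved.

- We round the network and count half-spaces once. This replaces the chain of covering-number estimates. It loses a logarithm, which the bias term already present in the rate absorbs.
- The wavelet projection of $q$ is linear in the features, so an explicit network approximates it.
- A single event of probability at least $1-2n^{-2}$ yields both kinds of consistency.

We also supply a missing step: equation (4.4) of [4] treats the estimated weights as if they were the true ones. Lemmas 4.6 and 4.7 serve only to fill this gap. The outside results used in the proof are standard wavelet approximation, symmetrization, and Sauer's lemma.

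Section 2 fixes notation and Section 3 lists the assumptions. Section 4 contains the theorem and its proof, Section 5 the counterexamples, and Section 6 closing remarks.

## 2. Model, Network Class, and Estimator

We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for all large $n$, with a deterministic constant $C$. The law of $X$ is $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

### 2.1. Censoring model

Let $X\in\mathbb R^d$, let $Y\ge0$ be bounded, and let $L,R\ge 0$ be censoring variables. Put $V=\min(Y,R)$ and $Z=\max(V,L)$. Set $A=0$ if $L<Y<R$, $A=1$ if $L<R\le Y$, and $A=2$ if $V\le L$. We observe $n$ independent copies of $W=(X,Z,A)$. The law of $W$ is $P$ and the empirical law is $P_n$.

Write $F(t)=\mathbb P(L\le t)$ and $S(t)=\mathbb P(R>t)$. The lower and upper endpoints of the support of a variable $U$ are $I_U$ and $T_U$.

### 2.2. Wavelet features

We work in the usual wavelet setting. The law $\mu$ has a bounded density supported in a cube $\mathcal X$, the function $q\in B^s_{2,\infty}(\mathbb R^d)$ is bounded, and the orthonormal wavelet basis is compactly supported with regularity greater than $s>0$.

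The vector $\Phi_J(x)$ lists the values at $x$ of the level-zero scaling functions and the wavelets of levels $0,\dots,J$ whose supports meet $\mathcal X$. Its length is $N_J=O(2^{Jd})$. For $j\le J$, the level-$j$ projection $q_j$ of $q$ equals $\theta_j^\top\Phi_J$ on $\mathcal X$, and

$$\|q-q_j\|^2\le C2^{-2js},\qquad \|q_j\|_\infty\le C,\qquad \|\theta_j\|_1\le C2^{jd/2}.\tag{2.1}$$

The first two bounds are standard [11, Ch. 2]. The third follows from the Bessel and Cauchy–Schwarz inequalities.

### 2.3. WNN class

As in [4], $\mathcal H_n$ consists of the functions

$$g(x)=c+\sum_{m=1}^{M_n}a_m\,\sigma\big(w_m^\top\Phi_{J_n}(x)+b_m\big),\qquad |a_m|,|b_m|,|c|\le L_n,\quad \|w_m\|_1\le B_n .$$

Let $\mathcal F_n$ be the class of their truncations $\max(0,\min(g,L_n))$.

### 2.4. Product-limit estimators

For $l=0,1,2$ and a Borel set $I$, put $H_l(I)=P(Z\in I,A=l)$ and $\hat H_l(I)=P_n(Z\in I,A=l)$. Let $\hat H(t)=P_n(Z\le t)$. The Patilea–Rolin estimators are

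$$\hat F(t)=\prod_{y>t}\Big(1-\frac{\hat H_2\{y\}}{\hat H(y)}\Big),\qquad 
\hat S(t)=\prod_{y\le t}\Big(1-\frac{\hat H_1\{y\}}{\hat F(y-)-\hat H(y-)}\Big),$$

where the products run over the atoms of $\hat H_2$ and $\hat H_1$ respectively. (In [4], the denominator in (2.9) is missing and the product defining $U_{j-1}$ should start at $j$.) The true and estimated weights are

$$\omega=\frac{\mathbf 1_{\{A=0\}}}{S(Z)F(Z)},\qquad \hat\omega=\frac{\mathbf 1_{\{A=0\}}}{\hat S(Z)\hat F(Z)} ,$$

both being zero when $A\neq0$. The proof of Lemma 4.7 shows that almost surely $\hat S$ and $\hat F$ lie in $(0,1]$ at every uncensored observation.

### 2.5. WNN estimator

Let $\tilde q_n$ be any measurable minimizer of $P_n[\hat\omega\,(g(X)-Z)^2]$ over $g\in\mathcal H_n$. The estimator $q_n^*\in\mathcal F_n$ is its truncation.

## 3. Assumptions

The first seven assumptions are numbered as in [4].

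**Assumption 1.** The variables $Y$, $L$, $R$ are independent.

**Assumption 2.** The pairs $(L,R)$ and $(X,Y)$ are independent.

**Assumption 3.** For some $a<b$ with $c_0:=F(a)S(b)>0$, we have $a<Z<b$ almost surely on $\{A=0\}$.

**Assumption 4.** Neither $L$ nor $R$ has an atom in $(0,\infty)$.

**Assumption 5.** $I_L<I_R$.

**Assumption 6.** The function $\sigma$ is bounded, Lipschitz, monotone, and nonconstant.

**Assumption 7.** $M_n,L_n,B_n,J_n\to\infty$ and $M_n2^{J_nd}L_n^4\log(M_nL_n^2)/n\to0$.

**Assumption 8.** For some $p_0>0$, the event $E=\{a<Y<b\}$ satisfies, almost surely,
$$\mathbb P(E\mid X)\ge p_0,\qquad \mathbb E[(Y-q(X))\mathbf 1_E\mid X]=0.$$

**Remark 3.1.** Everything added to the list in [4] is needed by the argument given there.

- Positivity of $c_0$ is used in its (4.13).
- Monotonicity of $\sigma$ is invoked before its (4.14), and its (4.12) requires $\sigma$ to be nonconstant.
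- The setting of Section 2.2 is the standard one for $N_J=O(2^{Jd})$ and its (4.11). We use it only through this size bound and (2.1).
- Unbiasedness of the weighted risk is asserted in its Section 2.5 and used in its (4.4). By (4.3) below, this amounts to $\mathbb P(E)=1$. Assumption 8 is weaker.

We drop the other endpoint conditions of [4], namely $T_R\le T_Y\le T_L<\infty$ and $I_Y\le I_L$. We also drop its condition $L_n^4/n^{1-\lambda}\to0$ for strong consistency.

The rate in [4] contains an unspecified network approximation exponent $\alpha$. We call $\alpha>0$ *admissible* if there are deterministic $g_n\in\mathcal H_n$ with

$$\sup_{\mathcal X}|g_n|\lesssim1,\qquad \|g_n-q\|^2\lesssim 2^{-2J_ns}+M_n^{-2\alpha}.\tag{3.1}$$

The existence of such an exponent is part of the theorem.

## 4. Main Theorem and Proof

**Theorem 4.1.** *In the setting of Section 2 and under Assumptions 1–8, the exponent $\min(1/2,s/d)$ is admissible. For any admissible $\alpha$, put*

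$$r_n=2^{-2J_ns}+M_n^{-2\alpha}+\sqrt{\frac{M_n2^{J_nd}L_n^4\log(M_nL_n^2)}{n}} .$$

*There is a constant $C$ such that, for all large $n$,*

$$\mathbb P\big(\|q_n^*-q\|^2>Cr_n\big)\le 2n^{-2}.\tag{4.1}$$

*Consequently:*

(i) Weak consistency: $\mathbb E\|q_n^*-q\|^2\lesssim r_n\to0$.

(ii) Strong consistency: *almost surely,* $\|q_n^*-q\|^2=O(r_n)\to0$.

*Proof.* Throughout, $n$ is large and $g_n$ satisfies (3.1). Functions on $\mathcal X$ are evaluated at $X$. For $f:\mathcal X\to[0,L_n]$ define

$$u_f=(g_n-q)^2+2(f-g_n)(Z-q),\qquad h_f=\omega\,\big[c_0(f-q)^2-u_f\big].$$

Since $\omega\le1/c_0$ and $Z<b$ on $\{A=0\}$,

$$\mathbf 1_{\{A=0\}}|u_f|\lesssim L_n,\qquad |h_f|\lesssim L_n^2,\qquad |h_f-h_{f'}|\lesssim L_n\|f-f'\|_\infty .\tag{4.2}$$

Set $\Delta_n=\sup_{f\in\mathcal F_n}|P_nh_f-Ph_f|$ and $\delta_n=P_n|\hat\omega-\omega|$. We start from a weighted form of the basic inequality of least squares (see [17]).

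**Lemma 4.2.** *Almost surely, $\|q_n^*-q\|^2\lesssim\|g_n-q\|^2+\Delta_n+L_n\delta_n$.*

*Proof.* Let $f=q_n^*$. The uncensored responses lie in $[0,L_n]$, so truncation does not increase the empirical risk. Hence $P_n[\hat\omega(f-Z)^2]\le P_n[\hat\omega(g_n-Z)^2]$. Expanding both squares about $q$ gives $P_n[\hat\omega(f-q)^2]\le P_n[\hat\omega u_f]$. As $\hat\omega\ge\mathbf 1_{\{A=0\}}\ge c_0\omega$, we get

$$P_nh_f\le P_n[(\hat\omega-\omega)u_f]\lesssim L_n\delta_n .$$

For $a<y<b$ we have $\mathbb P(L<y<R)=F(y)S(y)$, while $\omega=0$ almost surely outside $E$. Thus

$$\mathbb E[\omega\mid X,Y]=\mathbf 1_E .\tag{4.3}$$

Since $Z=Y$ whenever $\omega\ne0$, Assumption 8 removes the cross term from $Ph_f$ and yields
$$Ph_f\ge c_0p_0\|f-q\|^2-\|g_n-q\|^2 .$$
Now use $Ph_f\le P_nh_f+\Delta_n$. □

We bound the three terms in turn.

**Bound on the bias.** A smoothed activation is nearly linear at small scale. This is a familiar device in network approximation (see [13]).

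**Lemma 4.3.** *The exponent $\min(1/2,s/d)$ is admissible.*

*Proof.* Fix $t_0<t_1$ with $\kappa=\sigma(t_1)-\sigma(t_0)\neq0$, and let

$$\Gamma(u)=\int_{t_0}^{t_1}[\sigma(t+u)-\sigma(t-u)]\,dt .$$

As $\sigma$ is Lipschitz, $\Gamma'(u)=2\kappa+O(|u|)$. The Riemann sum for $\Gamma$ with $m=\lfloor M_n/2\rfloor$ equally spaced nodes therefore satisfies $\Gamma_m(u)=2\kappa u+O(u^2+1/m)$.

Take the largest $j\le J_n$ with $2^{jd}\le M_n$. By (2.1), uniformly on $\mathcal X$,

$$g_n:=\frac{\sqrt m}{2\kappa}\,\Gamma_m\Big(\frac{\theta_j^\top\Phi_{J_n}}{\sqrt m}\Big)=q_j+O(m^{-1/2}).$$

This network has $2m\le M_n$ neurons. Its outer weights, its biases, and its inner norms $\|\theta_j\|_1/\sqrt m$ are bounded, so $g_n\in\mathcal H_n$ for large $n$. It is uniformly bounded, and
$$\|g_n-q\|^2\lesssim 2^{-2js}+M_n^{-1}\lesssim2^{-2J_ns}+M_n^{-2s/d}+M_n^{-1}.\qquad\square$$

**Bound on $\Delta_n$.** Our only probabilistic tool is the following form of the Vapnik–Chervonenkis inequality [19]. The suprema to which we apply it reduce to countable ones and are measurable.

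**Lemma 4.4.** *Suppose that a class of functions $h$, with $|h|\le K$, produces at most $\Pi$ vectors of values on any $n$ points. With probability at least $1-n^{-2}$,*

$$T:=\sup_h|P_nh-Ph|\le K\sqrt{8\log(2\Pi n^2)/n}.$$

*Proof.* Let $\xi_i$ be independent random signs and $\lambda>0$. Symmetrization [18, Lemma 2.3.1] is the first inequality in

$$\mathbb Ee^{\lambda T}\le\mathbb E\sup_h\exp\Big|\frac{2\lambda}n\sum_i\xi_ih(W_i)\Big|\le2\Pi\, e^{2\lambda^2K^2/n}.$$

For the second, condition on the sample, bound the supremum by a sum, and use $\cosh x\le e^{x^2/2}$. Markov's inequality with $\lambda=nt/(4K^2)$ gives $\mathbb P(T>t)\le2\Pi e^{-nt^2/(8K^2)}$. □

We apply this after rounding, a classical way to reduce real-valued classes to counting (see [1]). Put $D=N_{J_n}+2$ and $k=\lceil n/D\rceil$. Assumption 7 gives $2\le M_n\le k\le 2n/D$ for large $n$.

**Lemma 4.5.** *With probability at least $1-n^{-2}$, $\ \Delta_n\lesssim\sqrt{M_nL_n^4(\log k)/k}$.*

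*Proof.* Being bounded, continuous, and monotone, $\sigma$ is uniformly within $O(1/k)$ of a right-continuous step function $\sigma_k$ with at most $k$ jump points $t_l$. In each network, replace $\sigma$ by $\sigma_k$, round $c$ and the $a_m$ to the nearest multiples of $L_n/k$, and then truncate. This changes $f\in\mathcal F_n$ by $O(M_nL_n/k)$. By (4.2), it changes $h_f$ by $O(M_nL_n^2/k)$.

Fix $x_1,\dots,x_n$. For arbitrary $(w,\beta)$, the values $\sigma_k(w^\top\Phi_{J_n}(x_i)+\beta)$ are determined by which of the vectors $(\Phi_{J_n}(x_i),1,-t_l)\in\mathbb R^D$ have nonnegative scalar product with $(w,\beta,1)$. By Sauer's lemma [15], half-spaces through the origin of $\mathbb R^D$ cut at most $(eN/D)^D$ subsets from $N\ge D$ points. Taking $N=nk$, we see that the rounded networks, and so the corresponding $h_f$, produce at most

$$\Pi=(2k+1)^{M_n+1}(ek^2)^{M_nD}$$

vectors of values. Since $n\le Dk\le k^D$, we have $\log(2\Pi n^2)\lesssim M_nD\log k$. Lemma 4.4 now gives
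$$\Delta_n\lesssim L_n^2\big(M_n/k+\sqrt{M_n(\log k)/k}\big),$$
and the second term dominates because $M_n\le k$. □

**Bound on $\delta_n$.** Suppose a signed measure $\gamma$ satisfies $|\gamma(I)|\le\varepsilon$ for all intervals $I$. Then for monotone $\varphi\ge0$,

$$\Big|\int_I\varphi\,d\gamma\Big|\le\varepsilon\sup_I\varphi,\tag{4.4}$$

because the superlevel sets of $\varphi$ are intervals.

The next lemma is deterministic. It combines two known identities: Duhamel's equation [5] and the inverse-weight form of the Kaplan–Meier estimator [14, 16]. A related probabilistic inequality is in [3].

**Lemma 4.6.** *Let $G$ be continuous and nonincreasing on $[u,v]\subset[-\infty,\infty]$, with $G(u)=1$ and $G(v)\ge c>0$. Put $d\Lambda=-dG/G$. Let $\nu_0,\nu_1$ be measures with disjoint finite supports in $(u,v)$, and suppose that $\rho(t)=\rho_0-(\nu_0+\nu_1)(u,t]$ takes values in $[0,1]$. Define*
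$$\hat G(t)=\prod_{y\le t}\big(1-\nu_1\{y\}/\rho(y-)\big).$$

(a) *$\hat G\in(0,1]$ at the atoms of $\nu_0$, and $\rho=\hat GQ$, where $Q(t)=\rho_0-\int_{(u,t]}d\nu_0/\hat G\ge0$.*

(b) *If $|\nu_1(I)-\int_I\rho\,d\Lambda|\le\varepsilon$ for all intervals $I\subset(u,v)$, where $0<\varepsilon\le1$, then*

$$\int\Big|\frac1{\hat G}-\frac1G\Big|\,d\nu_0\le\frac{\varepsilon}{c}\log\frac e\varepsilon .$$

*Proof.* Define $Q$ instead by $Q(t)=\rho_0\prod_{y\le t}(1-\nu_0\{y\}/\rho(y-))\ge0$. The product $\hat GQ$ telescopes to $\rho$. At an atom $y$ of either measure, $\rho(y-)>0$, so $\hat G(y-)$ and $Q(y-)$ are positive. The jumps are
$$d\hat G(y)=-d\nu_1(y)/Q(y-),\qquad dQ(y)=-d\nu_0(y)/\hat G(y).$$
This proves (a).

Let $t$ be an atom of $\nu_0$. The product rule for $\hat G\cdot(1/G)$ gives

$$1-\frac{\hat G(t)}{G(t)}=\int_{(u,t]}\frac{d\nu_1(y)-\rho(y)\,d\Lambda(y)}{G(y)\,Q(y-)} .$$

By (4.4), the right side is at most $\varepsilon/(cQ(t-))$ in absolute value. The left side is at most $1/c$ in absolute value. Since $Q$ decreases within $[0,1]$,

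$$\int\Big|\frac1{\hat G}-\frac1G\Big|d\nu_0=\sum_t\Big|1-\frac{\hat G(t)}{G(t)}\Big|\big(Q(t-)-Q(t)\big)\le\frac1c\int_0^1\min\Big(1,\frac\varepsilon x\Big)dx=\frac\varepsilon c\log\frac e\varepsilon.\quad\square$$

**Lemma 4.7.** *With probability at least $1-n^{-2}$, $\ \delta_n\lesssim n^{-1/2}\log^3n$.*

*Proof.* The weights do not depend on $a$. By Assumption 5 we may therefore lower $a$, within this proof, so that $a<I_R$ and still $F(a)>0$. Then $S(a)=1$, and $\hat H_0,\hat H_1$ are carried by $(a,\infty)$. By Assumption 4, the three measures $\hat H_l$ almost surely have disjoint supports in $(a,\infty)$. On that interval, independence gives

$$dH_2=\mathbb P(Z\le t)\,\frac{dF}{F},\qquad \frac{dH_0+dH_1}{F}=\mathbb P(V\in dt),\qquad \frac{dH_1}F=-\mathbb P(V>t)\,\frac{dS}S.\tag{4.5}$$

The indicators of $\{Z\in I,A=l\}$, with $I$ an interval, produce at most $3(n+1)^2$ vectors of values. By Lemma 4.4, with probability at least $1-n^{-2}$,

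$$\sup_{l,I}|\hat H_l(I)-H_l(I)|\lesssim\varepsilon_n:=\sqrt{(\log n)/n}.\tag{4.6}$$

We apply Lemma 4.6 twice. Only its part (b) requires the event (4.6).

*Backward in time.* Run time from $\infty$ down to $a$. Take $G=F$, $\rho_0=1$, and the pair of measures $(\hat H_0+\hat H_1,\hat H_2)$ on $(a,\infty)$. At the point $t$, the functions $\rho$ and $\hat G$ of the lemma equal $\hat H(t-)$ and $\hat F(t-)$. The measure $dF/F$ is finite on $(a,\infty)$, so (4.6) and the first identity in (4.5) give the hypothesis of (b) with $\varepsilon=C\varepsilon_n$. Hence

$$\int\Big|\frac1{\hat F}-\frac1F\Big|\,d(\hat H_0+\hat H_1)\lesssim\varepsilon_n\log n.\tag{4.7}$$

Now put $d\nu_l=d\hat H_l/\hat F$ for $l=0,1$, and $\nu=\nu_0+\nu_1$. Part (a) says that $\nu$ has mass at most one and that

$$\hat F(t-)-\hat H(t-)=\hat F(t-)\,\nu[t,\infty),\qquad t>a.\tag{4.8}$$

*Forward in time.* On $(a,b)$ take $G=S$, the pair $(\nu_0,\nu_1)$, and $\rho(t)=\nu(t,\infty)$. By (4.8), $\hat G=\hat S$. By (4.4), (4.6), and (4.7), uniformly over intervals $I\subset(a,\infty)$,

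$$\Big|\nu_l(I)-\int_I\frac{dH_l}F\Big|\lesssim\varepsilon_n\log n,\qquad l=0,1.$$

The second identity in (4.5) then gives $|\rho(t)-\mathbb P(V>t)|\lesssim\varepsilon_n\log n$. The third gives the hypothesis of (b) with $\varepsilon=C\varepsilon_n\log n$. Therefore

$$\delta_n\le\int\Big|\frac1{\hat S}-\frac1S\Big|\,d\nu_0+\frac1{S(b)}\int\Big|\frac1{\hat F}-\frac1F\Big|\,d\hat H_0\lesssim\varepsilon_n\log^2n.\qquad\square$$

**End of the proof.** Put $x=M_nL_n^4$. By (3.1) and Lemmas 4.2, 4.5, and 4.7, with probability at least $1-2n^{-2}$,

$$\|q_n^*-q\|^2\lesssim2^{-2J_ns}+M_n^{-2\alpha}+\sqrt{\frac{x\log k}k}+\frac{L_n\log^3n}{\sqrt n}.$$

It remains to check that the last two terms are $O(r_n)$.

- *Third term.* If $k\le x^{8\alpha+2}$, use $\log k\lesssim\log(M_nL_n^2)$ and $1/k\lesssim2^{J_nd}/n$. Otherwise, $\log k\le\sqrt k$ bounds the term by $x^{1/2}k^{-1/4}\le x^{-2\alpha}\le M_n^{-2\alpha}$.
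- *Fourth term.* If $M_n\ge\log^6n$, the term is at most $L_n\sqrt{M_n/n}\le r_n$. Otherwise, $L_n^4\le n$ bounds it by $n^{-1/4}\log^3n\lesssim M_n^{-2\alpha}$.

This proves (4.1). On the exceptional event we still have $\|q_n^*-q\|^2\lesssim L_n^2$, and $L_n^2n^{-2}\le r_n$, which gives (i). The Borel–Cantelli lemma applied to (4.1) gives (ii). □

## 5. Counterexamples

### 5.1. Identification

Take $d=1$ and independent variables $X,L,R,Y$, uniform on $[0,1]$, $[1,9]$, $[2,6]$, and $\{0,3,4,y\}$ respectively, where $y=7$ or $y=9$. Both models satisfy all the distributional assumptions of [4], including $T_R\le T_Y\le T_L$ and $I_Y\le I_L<I_R$. With $a=2$ and $b=5$, they also satisfy $c_0>0$.

Since $y>R$, the law of $(X,Z,A)$ is the same in both models. On $[0,1]$, however, $q=7/2$ in the first and $q=4$ in the second, and both functions have smooth compactly supported extensions. No estimator is consistent in both models, so Theorem 4.1 of [4] fails as printed. Assumption 8 holds for $y=7$ and excludes $y=9$.

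### 5.2. The activation

It is not enough for a nonconstant $\sigma$ to be bounded and Lipschitz. Take the model with $y=7$, scaling functions that reproduce linear functions, and $\sigma(t)=\max(0,\min(1,\tfrac12+\sin t))$.

The $X_i$ are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, the points $(tX_1,\dots,tX_n)$, $t\ge2\pi$, are then dense modulo $2\pi$. Some such $t$ therefore satisfies $3+\sigma(tX_i)=Z_i$ for every uncensored observation.

The growth conditions put no upper bound on $B_n$. If $B_n$ grows fast enough, then with probability at least $1/2$ such a network belongs to $\mathcal H_n$, where it minimizes the empirical risk. It differs from $q$ by $1/2$ on at least a third of $[0,1]$, so this choice of minimizer is inconsistent.

## 6. Conclusion

Once its implicit hypotheses are stated, the consistency theorem of [4] follows from the basic inequality of least squares, an explicit approximating network, a count of half-spaces, and a deterministic bound for product-limit weights. The announced rate holds almost surely as well as in expectation, under the same growth condition. We make no claim that this rate, or the exponent $\min(1/2,s/d)$, is optimal.

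## References

1. Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.
2. Ausset, G., Clémençon, S., & Portier, F. (2019). Empirical risk minimization under random censorship: Theory and practice. arXiv:1906.01908.
3. Bitouzé, D., Laurent, B., & Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *35*(6), 735–763.
4. Douas, R., & Kharfouchi, S. (2026). Wavelet neural network modeling under censoring. *Gulf Journal of Mathematics*, *23*(1), 1–10.
5. Gill, R. D. (1980). *Censoring and stochastic integrals*. Mathematisch Centrum.
6. Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.
7. Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer.
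8. Idiou, G., Bourezaz, H., & Laroussi, I. (2025). Neural network and least square estimator. *Gulf Journal of Mathematics*, *20*(2), 147–161.
9. Kebabi, K., Laroussi, I., & Messaci, F. (2011). Least squares estimators of the regression function with twice censored data. *Statistics and Probability Letters*, *81*(11), 1588–1593.
10. Kohler, M., Máthé, K., & Pintér, M. (2002). Prediction from randomly right censored data. *Journal of Multivariate Analysis*, *80*(1), 73–100.
11. Meyer, Y. (1992). *Wavelets and operators*. Cambridge University Press.
12. Patilea, V., & Rolin, J.-M. (2006). Product-limit estimators of the survival function with twice censored data. *Annals of Statistics*, *34*(2), 925–938.
13. Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, *8*, 143–195.
14. Satten, G. A., & Datta, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *The American Statistician*, *55*(3), 207–210.
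15. Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*(1), 145–147.
16. Strawderman, R. L., & Baer, B. R. (2023). On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. arXiv:2301.09020.
17. van de Geer, S. (2000). *Empirical processes in M-estimation*. Cambridge University Press.
18. van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.
19. Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, *16*(2), 264–280.
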